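# Which Symbolic SOS Languages Have a Syntax-Directed Hoare Logic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every language specified in symbolic SOS has a correct and complete symbolic execution. Verifying programs with infinitely many paths, however, requires proof rules like the invariant rule for loops. We determine exactly when such rules exist. Consider a deterministic language with finitely many variables that extends While by finitely many symbolic SOS rules. We ask for finitely many syntax-directed rules on Hoare triples that are sound in all interpretations and complete in those expressive for recursive programs. We prove that such rules exist if and only if the input-output semantics is compositional and the halting problem of each program over finite interpretations is in coNP. For total correctness, the same holds with NP. One rule per construct always suffices. For this class of languages and logics, the result solves Clarke's characterization problem.

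## 1 Introduction

Symbolic execution underlies both bug finding and deductive verification. Voogd, Johnsen, Kløvstad, Rot and Silva [25] showed that it need not be designed by hand: every language in their *symbolic SOS* format has a correct and complete symbolic semantics, whatever the interpretation of its data. This takes care of individual paths. A verifier must also handle the infinitely many paths through a loop or a recursive construct. It does so with a proof rule, which replaces those paths by finitely many conditions on an annotation. This paper therefore asks: *which language specifications admit a finite, sound and complete set of such rules?*

The question is an old one. Clarke [5] showed that a language has no sound and relatively complete Hoare logic if its halting problem over finite interpretations is undecidable. Lipton [19] and Clarke, German and Halpern [7] proved converses. Their theorems produce an algorithm with an oracle for the data theory, and give no rules for the constructs of the language. Clarke identified the "most important research problem" as being "to develop a version of the characterization theorem that provides some insight as to when a syntax-directed proof system can be obtained" [6]; see also [3, Sect. 6.4]. Hungar [15] later found a necessary condition: ordinary proof systems only handle assertions whose finite models form an NP set. To our knowledge, no matching sufficient condition was known.

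Symbolic SOS gives the problem a precise form, because it defines what a language construct is without fixing the data. It also supplies two tools for the solution. The terminating runs of a construct are described by an enumerable set of path conditions, and a construct can inspect its arguments only one step at a time.

*Contributions.* We consider finite, deterministic symbolic SOS extensions of While over finitely many variables. Logics consist of rules on Hoare triples, and completeness is relative to interpretations that are expressive for recursive programs (Section 4). In this setting we give:

1. necessary and sufficient conditions for a syntax-directed logic of partial correctness, and of total correctness, with a construction of one rule per construct (Theorem 1);
2. a proof that the two resulting classes of languages coincide if $\mathrm{NP}=\mathrm{coNP}$ and are incomparable otherwise (Corollary 2), although the results of [7] suggested that total correctness would be axiomatizable for more languages;
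3. a tail-recursive construct that has a syntax-directed logic exactly if $\mathrm{NP}=\mathrm{PSPACE}$ (Theorem 2); and
4. a construct that has a syntax-directed logic of partial correctness but, unconditionally, none made of Horn rules (Theorem 3).

## 2 Overview

We begin with a construct whose proof rule is not obvious.

**Example 1 (Doubling).** The construct $\mathsf{double}(p)$ runs $p$ once, then twice, then four times, and so on, until a test $b$ holds at the end of a round. It is specified by the axiom

$$(\mathsf{double}(p),s)\longrightarrow(p;\ \mathsf{if}\ b\ \mathsf{then}\ \mathsf{skip}\ \mathsf{else}\ \mathsf{double}(p;p),\ s).$$

The number of repetitions is stored in the program text, and the data need not contain numbers. A loop invariant therefore cannot simply refer to it. Nevertheless there is a sound and complete rule. It concludes $\{P\}\ \mathsf{double}(p)\ \{Q\}$ from the premise $\{x=z\}\ p\ \{R(z,x)\}$ and the side conditions

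$$\begin{aligned}
&E(u,v,u,v),\qquad\qquad P(z)\to I(z,z),\\
&E(u,v,u',v')\wedge R(u',u'')\wedge R(v',v'')\to E(u,v,u'',v''),\\
&I(z,u)\wedge E(z,u,u,v)\wedge R(v,w)\wedge\neg b(w)\to I(z,w),\\
&I(z,u)\wedge E(z,u,u,v)\wedge R(v,w)\wedge b(w)\to Q(w).
\end{aligned}$$

Here $E(u,v,u',v')$ says that equally many repetitions of $p$ lead from $u$ to $u'$ and from $v$ to $v'$. The annotation $I(z,u)$ says that $P(z)$ holds and that some round of the run from $z$ begins in $u$.

The rule works because each round is one repetition longer than all earlier rounds together. The distance from $z$ to $u$ may be ambiguous, but this does no harm. For any partial function $g$, the equation $g^j(z)=g^l(z)$ implies that $g^{2j}$ and $g^{2l}$ agree at $z$.

Now replace the argument $p;p$ of the recursive call by another While context around $p$. Symbolic execution remains correct and complete. Yet for a suitable context, no sound and complete rule of this kind exists unless $\mathrm{NP}=\mathrm{PSPACE}$.

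**Question:** *What distinguishes the constructs that have a Hoare rule from those that do not?*

There are two obstacles. First, triples describe only input-output behavior. A construct that aborts its argument after one step distinguishes $x:=e$ from $\mathsf{skip};x:=e$, so triples about its argument cannot determine its behavior. Second, over a finite interpretation an annotation is a table of polynomial size, and a side condition can be checked in polynomial time. A proof of partial correctness is thus a short certificate of divergence, and a proof of total correctness is a short certificate of termination.

We prove that there is no third obstacle. Short certificates on finite interpretations give a first-order side condition by Fagin's theorem, but that condition need not be sound on infinite interpretations. We therefore let the annotation order the data generated by the current state and use that order as a clock for symbolic execution. If the order is finite, Fagin's condition is sound. If it is infinite, the clock runs long enough to inspect every path. The rule never has to express which case it is in. Finally, the annotations can be chosen canonically, which makes them definable in every expressive interpretation.

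## 3 Preliminaries

Fix program variables $x=(x_1,\dots,x_d)$, where $d\ge1$. A *vocabulary* is a finite first-order signature, and equality is always available. Expressions are terms in $x$, and Boolean expressions are quantifier-free formulas in $x$. An *interpretation* is a structure $A$, and its *states* are the elements of $A^d$. We write $\langle a\rangle$ for the substructure generated by a tuple $a$. We write $g(s)={\uparrow}$ if the partial function $g$ is undefined at $s$.

We recall symbolic SOS [25, Defs. 1 and 2]. Each operator $f$ has a Boolean expression as its *guard*. To compute a step of $f(p_1,\dots,p_n)$ on a state $s$, one first computes one step of every $p_i$ on $s$. The value of the guard in $s$ and the set of arguments that terminate in this step select exactly one rule.

The selected rule gives the output state as a tuple of expressions in $s$ and in the outputs of the arguments. It then either terminates or continues with a *target*. The target is a term over the arguments and the continuations of those arguments that did not terminate.

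While has $\mathsf{skip}$, simultaneous assignments $x:=e$, sequencing, conditionals and loops, with the rules of [25, Fig. 1]. We put $\Omega=\mathsf{while}\ \mathsf{true}\ \mathsf{skip}$.

**Definition 1 (Language).** A *language* consists of a vocabulary $\tau$ and finitely many new operators with symbolic SOS rules over $\tau$. Targets may use While operators. Some of the new operators are designated as *constructs*. The others are auxiliary and occur only during execution. For each vocabulary $V\supseteq\tau$, the *programs* over $V$ are the closed terms built from the constructs and the While operators over $V$.

A program $p$ denotes a partial function $[\![p]\!]$ from initial to final states. The While operators have their usual denotations. They are monotone under inclusion of partial functions, and on finite interpretations they act on function tables in polynomial time.

The symbolic semantics of [25] is computable, finitely branching and independent of the interpretation. Its correctness and completeness [25, Cor. 1] therefore give the following.

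**Lemma 1 (Paths).** *For every program $p$ one can enumerate pairs $(\varphi,e)$ of a Boolean expression and a tuple of expressions, over $\tau$ and the symbols of $p$, with the following property. In every interpretation, $[\![p]\!](s)=s'$ if and only if $s\models\varphi$ and $s'=e(s)$ for some enumerated pair.*

In particular, $[\![p]\!](s)$ does not change when we add symbols to the interpretation or pass to a substructure containing $s$.

**Definition 2 (Compositionality and Halting).** A language is *compositional* if, for every construct $f$ and in every interpretation, $[\![p_i]\!]=[\![q_i]\!]$ for all $i$ implies $[\![f(\bar p)]\!]=[\![f(\bar q)]\!]$.

For a fixed program $p$, the problem $\mathrm{Halt}(p)$ asks whether $[\![p]\!](s)$ is defined. Its input is a state $s$ and a finite interpretation of $\tau$ and the symbols of $p$, given by its elements and tables.

We use *Fagin's theorem* [10]: an isomorphism-closed class of finite structures over a finite relational vocabulary is in NP if and only if it is the class of finite models of a sentence $\exists\bar Y\,\alpha$, where $\bar Y$ are relation symbols and $\alpha$ is first-order.

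## 4 Hoare Rule Format

In a triple $\{\varphi\}\,p\,\{\psi\}$, the assertions are first-order formulas. Their free variables are $x$ and any number of logical variables. A triple is *true* if, for all values of the logical variables and all states $s\models\varphi$, the result $[\![p]\!](s)$ is acceptable. A state is acceptable if it satisfies $\psi$. The result $\uparrow$ is acceptable for partial correctness and unacceptable for total correctness. The same definition says when a triple is true of an arbitrary partial function.

We treat the two modes together, writing

$$\mathcal C=\mathrm{coNP}\ \text{ for partial correctness},\qquad \mathcal C=\mathrm{NP}\ \text{ for total correctness}.$$

**Definition 3 (Hoare Rule).** A *rule* has finitely many relation symbols, called *annotations*, and the form

$$\frac{\{\varphi_1\}\,t_1\,\{\psi_1\}\quad\cdots\quad\{\varphi_m\}\,t_m\,\{\psi_m\}\qquad\chi_1\quad\cdots\quad\chi_l}{\{\varphi\}\,t\,\{\psi\}}.$$

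The terms $t,t_j$ are built from program metavariables by constructs and by While operators over $\tau$. All formulas are over $\tau$ and the annotations. A *side condition* $\chi_j$ is either a first-order formula or the statement that a first-order formula defines a well-founded relation on tuples. Its free variables are read universally.

The rule is *syntax-directed* for a construct $f$ if $t=f(p_1,\dots,p_n)$ with distinct metavariables $p_i$, and each $t_j$ is built from $p_1,\dots,p_n$ by While operators only.

An *instance* replaces the metavariables by programs and the annotations by formulas, avoiding capture. These formulas may have extra logical variables as *parameters*; the logical variables of the rule are renamed apart from them. Example 1 gives a syntax-directed rule with annotations $P,Q,R,E,I$.

**Definition 4 (Hoare Logic).** A *logic* consists of finitely many rules, the standard rules for While, and the rule of *adaptation*. Adaptation infers a triple about $p$ from finitely many triples about $p$, whenever every partial function that satisfies the latter in the given interpretation also satisfies the former. Derivations may use all side conditions that hold in the interpretation. The logic is *syntax-directed* if its finitely many rules are.

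Adaptation includes consequence, conjunction, and the substitution and elimination of logical variables. Allowing it in this generality strengthens the negative results. The positive results need only consequence. For total correctness, the loop rule has the premise $\{I\wedge b\wedge x=z\}\,p\,\{I\wedge x\prec z\}$ with $\prec$ well-founded.

A *recursive program* is a finite system of deterministic first-order recursive procedures, with any number of value parameters and local variables. An interpretation is *expressive* if the input-output relation of every recursive program is first-order definable in it. This is Cook's condition [8] for a language with recursion, as in [7]. Finite interpretations are expressive, and so are all expansions of $(\mathbb N,+,\times)$.

**Definition 5 (Soundness and Completeness).** A logic is *sound* if all derivable triples are true, in every interpretation of every vocabulary $V\supseteq\tau$. It is *complete* if all true triples are derivable in every such interpretation that is expressive. A language *has a logic* if some logic for it is sound and complete.

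## 5 Necessary Conditions

Any partial function $g$ on states can be turned into a program. Expand the interpretation by a relation $D$ for the domain of $g$, and by a tuple $G$ of functions that agrees with $g$ on $D$ and with the identity elsewhere. The *presentation* of $g$ is

$$\pi\ =\ \mathsf{if}\ D(x)\ \mathsf{then}\ x:=G(x)\ \mathsf{else}\ \Omega .$$

For an $n$-ary construct $f$, a $\tau$-structure $A$ and partial functions $\bar g$ with presentations $\bar\pi$, put $F(\bar g)=[\![f(\bar\pi)]\!]$. The problem $\mathrm{Graph}(f)$ asks whether $F(\bar g)(s)=s'$. Its input is a finite $A$, the tables of $\bar g$, and states $s,s'$.

**Lemma 2 (Monotonicity).** *In a compositional language, $[\![f(\bar p)]\!]=F([\![p_1]\!],\dots,[\![p_n]\!])$. Moreover, if $g_i\subseteq h_i$ for all $i$, then $F(\bar g)\subseteq F(\bar h)$.*

A *use* of a syntax-directed rule for $f$ on $(A,\bar g)$ assigns relations on $A$ to the annotations. The assignment must make the side conditions hold and the premises true when $p_i$ denotes $g_i$.

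A triple *excludes* a pair $(s,v)$, where $v$ is a state or $\uparrow$, if for some values of its logical variables the precondition holds in $s$ and $v$ is unacceptable. Thus a triple is true of $h$ exactly when it excludes no pair $(s,h(s))$. A use excludes a pair if its conclusion does.

**Lemma 3 (Uses).** *Fix a sound and complete syntax-directed logic, and let $A$ be finite.*

1. *For partial correctness, $F(\bar g)(s)\ne s'$ if and only if some use on $(A,\bar g)$ excludes $(s,s')$.*
2. *For total correctness, $F(\bar g)(s)=s'$ if and only if, for each $v\neq s'$, some use on $(A,\bar g)$ excludes $(s,v)$.*

Uses serve as NP certificates, which gives a version of Hungar's bound [15] for constructs.

**Proposition 1.** *If a language has a syntax-directed logic, then it is compositional and $\mathrm{Graph}(f)\in\mathcal C$ for every construct $f$.*

**Proposition 2.** *If a language is compositional and $\mathrm{Graph}(f)\in\mathcal C$ for every construct $f$, then $\mathrm{Halt}(p)\in\mathcal C$ for every program $p$.*

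## 6 Deriving the Rules

For the converse we first need a supply of definable annotations. Let $\mathrm{tp}(a)\subseteq\mathbb N$ be the set of codes of the quantifier-free formulas that are true of the tuple $a$. A relation $X$ on $A$ is *arithmetical* if, for some formula $\alpha$ of first-order arithmetic with one set parameter,

$$a\in X\iff\mathbb N\models\alpha(\mathrm{tp}(a)).$$

By Lemma 1, the graph of every $[\![p]\!]$ is arithmetical. The next lemma is a form of Lipton's argument [19, 7].

**Lemma 4 (Definability).** *In an expressive interpretation, every arithmetical relation of positive arity is first-order definable.*

The main step passes from certificates on finite structures to a single first-order condition that works on all structures. For a structure $B$, let $B_0$ be the substructure generated by the constants. The *diagram* of $B$ is the set of quantifier-free sentences true in it.

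**Lemma 5 (Certificates).** *Let $\rho$ be a vocabulary with at least one constant, and let $W$ be a recursively enumerable set of quantifier-free $\rho$-sentences. Let $H$ be the class of $\rho$-structures that satisfy some member of $W$.*

1. *If the finite members of $H$ form a coNP set, there is a first-order sentence $\theta$, with extra relation symbols $\bar X$, such that $B\notin H$ if and only if some expansion of $B$ satisfies $\theta$.*
2. *If they form an NP set, there is such a sentence $\theta$, with a binary symbol $<$ among $\bar X$, such that $B\in H$ if and only if some expansion of $B$ satisfies $\theta$ and makes both $<$ and $>$ well-founded.*

*In both cases, when an expansion exists, a canonical one can be chosen. Its relations lie on $B_0$. The tuples of closed terms that they relate are defined from the diagram of $B$ by fixed arithmetical formulas.*

Suppose now that the language is compositional and that $\mathrm{Halt}(p)\in\mathcal C$ for every $p$. Given a construct $f$, let $\rho$ consist of $\tau$, the symbols $D_i,G_i$ of $n$ presentations $\bar\pi$, and two tuples of constants $c,c'$. Put

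$$W=\{\,\varphi(c)\wedge e(c)=c'\ :\ (\varphi,e)\text{ is enumerated for }f(\bar\pi)\text{ in Lemma 1}\,\}.$$

A structure lies in $H$ exactly when the program

$$x:=c;\ f(\bar\pi);\ \mathsf{if}\ x=c'\ \mathsf{then}\ \mathsf{skip}\ \mathsf{else}\ \Omega$$

halts in it. So Lemma 5 applies and gives a sentence $\theta$.

We turn $\theta$ into a formula $\theta^*(z,z')$ over $\tau$ and annotations. Replace $c,c'$ by variables $z,z'$, and add $z,z'$ as arguments to every symbol in $\bar X$. Then eliminate $D_i$ and $G_i$ in favor of a $2d$-ary annotation $R_i$, using

$$D_i(u)\leftrightarrow\exists v\,R_i(u,v),\qquad G_i(u)=v\leftrightarrow R_i(u,v)\vee(\neg D_i(u)\wedge v=u).$$

Let $\mathrm{Fun}$ state that every $R_i$ is the graph of a partial function.

**Definition 6 (Derived Rules).** The *derived rule* for $f$ is, for partial correctness,

$$\frac{\big(\{x=z\}\ p_i\ \{R_i(z,x)\}\big)_{i\le n}\qquad \mathrm{Fun}\qquad P(z)\wedge\neg Q(z')\to\theta^*(z,z')}{\{P(x)\}\ f(\bar p)\ \{Q(x)\}}$$

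and, for total correctness,

$$\frac{\begin{gathered}\big(\{x=z\wedge\exists v\,R_i(z,v)\}\ p_i\ \{R_i(z,x)\}\big)_{i\le n}\qquad\mathrm{Fun}\\ P(z)\to\exists z'\,\big(Q(z')\wedge\theta^*(z,z')\big)\qquad {<_{z,z'}}\text{ and }{>_{z,z'}}\text{ are well-founded}\end{gathered}}{\{P(x)\}\ f(\bar p)\ \{Q(x)\}}.$$

The premises bound the arguments from above in the first rule and from below in the second. Such bounds suffice because of Lemma 2.

**Proposition 3.** *If a language is compositional and $\mathrm{Halt}(p)\in\mathcal C$ for all $p$, then the derived rules, the While rules and the rule of consequence are together sound and complete.*

Adaptation is always sound, so Propositions 1–3 give the main result.

**Theorem 1 (Characterization).** *Let $\mathcal C$ be coNP for partial correctness and NP for total correctness. For a language as in Definition 1, the following are equivalent.*

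1. *It has a syntax-directed logic that is sound and complete in the sense of Definition 5.*
2. *It is compositional, and $\mathrm{Graph}(f)\in\mathcal C$ for every construct $f$.*
3. *It is compositional, and $\mathrm{Halt}(p)\in\mathcal C$ for every program $p$.*
4. *It has such a logic with one rule per construct and one premise per argument, in which adaptation is needed only as the rule of consequence. For partial correctness, all side conditions are first-order.*

**Example 2.** The construct $\mathsf{double}$ is compositional. By Example 1, the initial state and the state at the start of a round determine the result of that round, in polynomial time. So at most $|A|^d$ rounds need to be examined, and $\mathrm{Graph}(\mathsf{double})$ is in P. Theorem 1 gives rules for both partial and total correctness.

## 7 Applications

*Finite control.* For many specifications the complexity condition can be read off the rules. The following restriction is modeled on Aceto's simple GSOS format [1].

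**Corollary 1.** *Suppose that every target in the rules of the new operators is a metavariable or a new operator applied to metavariables. Then, in either mode, the language has a syntax-directed logic if and only if it is compositional.*

*Partial and total correctness.* Clarke, German and Halpern [7] showed that true termination assertions can be enumerated from the data theory even when halting over finite interpretations is undecidable. They took this to suggest that good axiom systems for total correctness may exist for more languages than those for partial correctness. For the logics considered here, neither class of languages strictly contains the other.

**Corollary 2.** *Consider the languages with a syntax-directed logic of partial correctness and those with a syntax-directed logic of total correctness. The two classes are equal if $\mathrm{NP}=\mathrm{coNP}$ and incomparable otherwise.*

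The classical decidability criterion does not suffice even for rules that are not syntax-directed.

**Proposition 4.** *There is a compositional language whose halting problem over finite interpretations is decidable, but which has no logic in the sense of Definition 4, in either mode.*

*Growing arguments.* Let $C[\cdot]$ be a While context, in which the hole may occur several times. Generalizing Example 1, define

$$(\mathsf{grow}_C(p),s)\longrightarrow(p;\ \mathsf{if}\ b\ \mathsf{then}\ \mathsf{skip}\ \mathsf{else}\ \mathsf{grow}_C(C[p]),\ s).$$

**Theorem 2.** *There are a context $C$ and a test $b$, over two program variables, such that in either mode While with $\mathsf{grow}_C$ has a syntax-directed logic if and only if $\mathrm{NP}=\mathrm{PSPACE}$.*

*Horn rules.* Verification conditions are commonly expressed as constrained Horn clauses; see, e.g., [14]. Call a formula a *head* if it is an annotation atom or contains no annotation. A *body* is a conjunction of heads. A syntax-directed rule is *Horn* if its side conditions have the form $\text{body}\to\text{head}$, its premises have the form $\{\text{body}\}\,p_i\,\{\text{head}\}$, and its conclusion is $\{P(x)\}\,f(\bar p)\,\{Q(x)\}$.

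The invariant rule for loops can be written in this shape, and the rule of Example 1 is Horn. The derived rules cannot always be brought into it.

**Theorem 3.** *There is a language with two variables and one unary construct that has a syntax-directed logic of partial correctness, but none in which all rules for the construct are Horn.*

## 8 Related Work

The closest result is that of Hungar [15]. He showed that proof systems which are independent of the interpretation are limited to assertions with an NP set of finite models, and that Clarke's language L4 exceeds this bound. The complexity half of Proposition 1 follows his idea. Our main contribution is the converse: for compositional constructs, the bound suffices to build a rule that is sound everywhere and relatively complete.

Olderog [21] characterized, through formal call trees, the sublanguages of a Pascal-like language for which a Hoare system is complete. German, Clarke and Halpern [11] axiomatized L4 with judgments richer than triples. These results concern particular procedure mechanisms, whereas Theorem 1 covers every construct in a rule format. Reachability logic [23] is language-independent, but its proofs follow executions rather than program structure. Leivant [18] characterizes what Hoare's logic itself proves, which is a different question from the existence of a logic.

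Goncharov et al. [12] introduced stateful SOS, on which [25] builds. They showed that compositionality of the input-output semantics is undecidable for their specifications and gave a format that guarantees it. Theorem 1 identifies what a Hoare logic requires beyond compositionality.

Several ingredients of the proofs are classical. Lemma 5 combines Fagin's theorem with the idea of Kleene [17] and of Craig and Vaught [9] that extra predicates can replace an enumerable set of axioms. What we need in addition is a canonical expansion. Enumerations of generated substructures were used to connect program logics with complexity classes by Tiuryn and Urzyczyn [24]. Lemma 2 adapts the argument of Myhill and Shepherdson [20], and the premises in Definition 6 follow Gorelick's most general formulas [13].

The applications also use known techniques: the simulation of machines by GSOS rules [4], the representation of a tape by a function, as in Jones [16], and the translation of Horn clauses into monotone circuits of Afrati, Cosmadakis and Yannakakis [2].

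## 9 Discussion

The characterization is exact for the definitions of Sections 3 and 4. Three choices in them deserve comment.

- *Judgments are triples.* Logics with hypothetical judgments, higher-order specifications or rely and guarantee conditions lie outside Definition 4. Where Proposition 4 or Theorem 2 rules out a logic, one of these richer kinds may still exist.
- *Expressiveness refers to recursive programs.* This assumes more than definability of While programs. It enters the positive result only through Lemma 4. The negative results use only finite interpretations and expansions of arithmetic.
- *Languages are deterministic and have finitely many variables.* Nondeterminism and binding constructs, such as procedure declarations, are not covered.

The derived rule can be computed from the specification and a polynomially clocked nondeterministic machine for the relevant halting or divergence problem. It encodes computations and will rarely be as readable as the rule of Example 1. Its role is to reduce the existence of a rule to a question about an algorithm on finite tables.

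## 10 Conclusion

A symbolic SOS specification always yields a correct and complete symbolic execution. For the languages and logics studied here, it yields a syntax-directed Hoare logic under exactly two further conditions: compositionality, and short certificates over finite interpretations. Partial correctness needs certificates of divergence, and total correctness needs certificates of termination.

It remains open to find a similar characterization for nondeterministic and concurrent specifications, and to characterize the constructs that have Horn rules.

## A Proofs

### A.1 Proof of Lemma 2

For the first claim, add presentations of the functions $[\![p_i]\!]$ and apply compositionality.

For the second, define relations $\sim_k$ on closed terms, including terms with auxiliary operators. The relation $\sim_0$ relates all terms. Put $t\sim_{k+1}t'$ if, on every state, the steps of $t$ and $t'$ have the same output and either both terminate or continue with $\sim_k$-related terms. These relations are equivalences, and ${\sim_{k+1}}\subseteq{\sim_k}$.

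Every operator $o$ preserves $\sim_k$, by induction on $k$. Indeed, suppose $t_i\sim_{k+1}t_i'$ for all $i$. On any state, $o(\bar t)$ and $o(\bar t')$ select the same rule and produce the same output. Their continuations arise from the same target by substituting $\sim_k$-related terms, so the induction hypothesis relates them.

Now let $g_i\subseteq h_i$, with presentations $\pi_i$ and $\pi_i'$. Obtain $\pi_i^k$ from $\pi_i$ by replacing $\Omega$ with

$$\mathsf{skip};(\mathsf{skip};(\cdots(\mathsf{skip};\pi_i')\cdots))\qquad(k\text{ occurrences of }\mathsf{skip}).$$

Then $[\![\pi_i^k]\!]=h_i$, because $g_i\subseteq h_i$. Also $\pi_i\sim_k\pi_i^k$, because both $\Omega$ and its replacement make $k$ steps without terminating or changing the state.

Suppose $f(\bar\pi)$ terminates from $s$ in $k$ steps with result $s'$. Since $f(\bar\pi)\sim_k f(\bar\pi^k)$, so does $f(\bar\pi^k)$. By the first claim, $F(\bar h)(s)=s'$. ∎

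### A.2 Proof of Lemma 3

Expand $A$ by the presentations $\bar\pi$ and by constants for all its elements. We make two observations.

**(a) The conclusion of every use is true of $F(\bar g)$.** Expand further by the relations of the use. The use becomes an instance of its rule, with true premises and side conditions. The interpretation is finite and hence expressive, so the premises are derivable. Then the conclusion is derivable, and hence true.

**(b) If a true triple about $f(\bar\pi)$ excludes $(s,v)$, then some use excludes $(s,v)$.** Suppose no use does. Let $h$ agree with $F(\bar g)$ except that $h(s)=v$. By (a), $h$ satisfies the conclusions of all uses.

The given triple has a derivation. Since the logic is syntax-directed, the derivation obtains it by adaptation from conclusions of instances of rules for $f$. The premises of these instances are true, by soundness. So each instance gives a use for each value of its parameters, and $h$ satisfies its conclusion. Adaptation preserves truth for $h$. Thus $h$ satisfies the given triple, which therefore does not exclude $(s,v)$.

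In both parts of the lemma, "if" follows from (a). For "only if", apply (b) to $\{x=s\}\,f(\bar\pi)\,\{x\ne s'\}$ in part 1 and to $\{x=s\}\,f(\bar\pi)\,\{x=s'\}$ in part 2. ∎

### A.3 Proof of Proposition 1

Suppose compositionality fails. By symmetry, there are an interpretation and programs with $[\![p_i]\!]=[\![q_i]\!]$ for all $i$, with $[\![f(\bar p)]\!](s)=s'$ for some states $s,s'$, and with $[\![f(\bar q)]\!](s)\ne s'$.

By Lemma 1, all of this remains true in the countable substructure $\langle s\rangle$. Add constants for $s$ and $s'$. If the substructure is infinite, identify its domain with $\mathbb N$ and add new symbols for $+$ and $\times$. The resulting interpretation is expressive.

A true triple about $f(\bar p)$ is derived by adaptation from instances of rules for $f$. Replace $\bar p$ by $\bar q$ in those instances. Their premises remain true, since they involve only While operators applied to the arguments, and so they remain derivable. The same triple is therefore derivable for $f(\bar q)$, and true of it.

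By symmetry, $f(\bar p)$ and $f(\bar q)$ satisfy the same triples. But the precondition $x=s$ separates them, with postcondition $x\neq s'$ for partial correctness and $x=s'$ for total correctness. This is a contradiction.

For the complexity bound, a use consists of a fixed number of relations of fixed arity, so it has polynomial size. It can be checked in polynomial time, because the While operators act on tables in polynomial time, the formulas are fixed, and well-foundedness on a finite set is acyclicity. Exclusion can also be checked in polynomial time. Lemma 3 now gives $\mathrm{Graph}(f)\in\mathcal C$. ∎

### A.4 Proof of Proposition 2

For partial correctness, we show by induction on $p$ that the property $[\![p]\!]\subseteq h$ is in NP, given a finite interpretation and a table $h$.

Let $p=f(p_1,\dots,p_n)$. By Lemma 2, the property holds if and only if there are tables $g_i$ with $[\![p_i]\!]\subseteq g_i$ and $F(\bar g)\subseteq h$. The last inclusion says that $F(\bar g)(s)\ne s'$ for all states $s,s'$ with $h(s)\ne s'$. This is a conjunction of polynomially many NP statements. The While operators are treated in the same way. Finally, $p$ diverges from $s$ if and only if $[\![p]\!]\subseteq h$ for some $h$ undefined at $s$.

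For total correctness, reverse all inclusions. Then $h\subseteq F(\bar g)$ is a conjunction of polynomially many NP statements, so $h\subseteq[\![p]\!]$ is in NP. The program halts from $s$ if and only if this holds for some $h$ defined at $s$. ∎

### A.5 Proof of Lemma 4

We first define the *canonical enumeration* $a_0,a_1,\dots$ of a substructure generated by a nonempty finite set of constants. The entries of a generating tuple are treated as constants.

An *application* is a function symbol together with a tuple of indices of the appropriate length. Order the applications by their largest index, with constants first, and break ties by symbol and then lexicographically. Let $a_k$ be the value of the first application whose indices are below $k$ and whose value is not among $a_0,\dots,a_{k-1}$. Stop if there is none.

Every application has finitely many predecessors and is chosen at most once. So the enumeration exhausts the generated substructure.

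Let $N(a_i)$ be the set of values of the applications with all indices at most $i$, including the constants. We will need that

$$N(a_i)\text{ is an initial segment of the enumeration.}\tag{1}$$

To see this, let $a_k\in N(a_i)$ and $j<k$. If $j\le i+1$, then $a_j\in N(a_i)$ by definition. Otherwise, an application with indices at most $i$ and value $a_k$ was eligible when $a_j$ was chosen. The chosen application precedes it, so its indices are also at most $i$.

A recursive program can compute $a_{i+1}$ from $a_i$ and the generators, or detect that $a_i$ is the last element. It runs through the applications in order and compares each value with $a_0,\dots,a_i$. To traverse these elements, it calls itself only on $a_0,\dots,a_{i-1}$. Hence variables ranging over a generated substructure can serve as counters, with zero test, increment, decrement and detection of overflow.

Now let $X\subseteq A^m$ be arithmetical, defined by $\alpha$. Suppose first that the substructures $\langle a\rangle$, for $a\in A^m$, have bounded size. Then only finitely many types $\mathrm{tp}(a)$ occur, and each is singled out among them by a quantifier-free formula. So $X$ is defined by a finite disjunction of such formulas.

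Otherwise, let a pair $(a,u)$ with $a\in A^m$ and $u\in\langle a\rangle$ represent the position of $u$ in the canonical enumeration of $\langle a\rangle$. Every natural number is represented. The set of these pairs is the halting set of a recursive program. Using counters, recursive programs decide equality of represented numbers and the graphs of addition and multiplication.

Code syntax by Cantor pairing, so that the constituents of a term or formula have smaller codes and can be extracted by counters bounded by its code. Then a recursive program decides whether the number represented by $(a,u)$ belongs to $\mathrm{tp}(b)$, for $b\in A^m$. It evaluates the coded formula at $b$ by recursion on syntax.

By expressiveness, all these relations are first-order definable. They interpret $(\mathbb N,+,\times,\mathrm{tp}(b))$ in $A$, uniformly in $b$. The translation of $\alpha$ defines $X$. ∎

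### A.6 Proof of Lemma 5

For nonempty $U\subseteq B$, the *fragment* on $U$ is the relational structure obtained by restricting to $U$ the relations of $B$ and the graphs of its functions and constants. A fragment is *closed* if all these graphs are total. It is then a substructure, and it lies in $H$ exactly when $B$ does.

Fix a machine that enumerates $W$. A finite fragment $E$ is *positive* if some sentence printed in the first $|E|$ steps has all its terms defined in $E$ and is true in $E$. This property is invariant under isomorphism and decidable in polynomial time. It has two consequences:

- If $B$ has a positive fragment, then $B\in H$.
- If $B\in H$, there is a finite $T\subseteq B_0$ such that every sufficiently large finite fragment containing $T$ is positive. Take for $T$ the values of the subterms of a true member of $W$.

**Part 1.** By Fagin's theorem, there are sentences $\exists\bar Y\alpha$ and $\exists\bar Z\beta$ that express, on finite fragments, "not positive" and "closed and not in $H$", respectively. Let $\theta$ have the extra symbols $U,<,\bar Y,\bar Z$, with one argument added to each symbol in $\bar Y$. It states the following.

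1. The relation $<$ is a strict linear order on $U$ with a least element, and every element that is not greatest has an immediate successor.
2. For each $u\in U$, the set $N(u)$ is an initial segment of $(U,<)$. Here $N(u)$ consists of the constants and of the values of the functions on arguments from $\{v\in U:v\le u\}$.
3. For each $u\in U$, the fragment on $\{v\in U:v\le u\}$ satisfies $\alpha$ with the relations $\bar Y(u,\cdot)$.
4. If $U$ has a greatest element, the fragment on $U$ satisfies $\beta$ with the relations $\bar Z$.

These conditions are first-order. The second is so because $\rho$ is finite, and the last two by relativizing quantifiers.

Suppose an expansion of $B$ satisfies $\theta$. If $U$ is finite, condition 4 gives a substructure outside $H$, so $B\notin H$.

If $U$ is infinite, let $U_0$ consist of its elements with finitely many predecessors. By condition 1, $U_0$ has order type $\omega$. For $u\in U_0$, the set $N(u)$ is a finite initial segment, so it is contained in $U_0$. Hence $U_0$ contains the constants and is closed under the functions, which gives $B_0\subseteq U_0$. If $B$ were in $H$, a sufficiently long finite initial segment would be positive. This contradicts condition 3, so again $B\notin H$.

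Conversely, let $B\notin H$. Take $U=B_0$, ordered by its canonical enumeration. Condition 1 is clear, and condition 2 is (1). No finite fragment is positive, so for each $u$ we can let $\bar Y(u,\cdot)$ be the lexicographically first witness for $\alpha$ on the segment up to $u$.

If $B_0$ is finite, it is closed and outside $H$, and we let $\bar Z$ be the first witness for $\beta$. If $B_0$ is infinite, it has no greatest element, and we let $\bar Z$ be empty.

**Part 2.** By Fagin's theorem, some sentence $\exists\bar Z\gamma$ expresses, on finite fragments, "positive, or closed and in $H$". Let $\theta$ state that $<$ is a strict linear order on a nonempty set $U$, and that the fragment on $U$ satisfies $\gamma$ with $\bar Z$.

If $\theta$ holds and both $<$ and $>$ are well-founded, then $U$ is finite, so $B\in H$.

Conversely, let $B\in H$. Some finite initial segment of the canonical enumeration has the required property: all of $B_0$ if it is finite, and any sufficiently long segment otherwise. Take the shortest such segment, with its order and its first witness.

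**Canonicity.** In both parts, whether given closed terms are related can be computed from the diagram together with the answer to one question, namely whether the canonical enumeration stops. That question is arithmetical in the diagram. The procedure does not depend on $B$, so fixed arithmetical formulas define the relations. ∎

### A.7 Proof of Proposition 3

**Soundness.** Take an instance of a derived rule with true premises and side conditions, and fix values for its parameters. By $\mathrm{Fun}$, each $R_i$ is the graph of a partial function $h_i$.

For states $s,s'$, let $B_{s,s'}$ be the $\rho$-structure formed from the $\tau$-reduct of the interpretation, the presentations of $\bar h$, and the constants $c=s$ and $c'=s'$. Then

$$B_{s,s'}\in H\iff F(\bar h)(s)=s'.\tag{2}$$

Moreover, $\theta^*(s,s')$ says that the relations $\bar X(s,s',\cdot)$ expand $B_{s,s'}$ to a model of $\theta$.

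For partial correctness, the premises give $[\![p_i]\!]\subseteq h_i$. Suppose $P(s)$ and $[\![f(\bar p)]\!](s)=s'$. By Lemma 2 and (2), $B_{s,s'}\in H$. By Lemma 5, $\theta^*(s,s')$ fails. The side condition therefore gives $Q(s')$.

For total correctness, the premises give $h_i\subseteq[\![p_i]\!]$. Suppose $P(s)$. The side conditions and Lemma 5 give a state $s'$ with $Q(s')$ and $B_{s,s'}\in H$. By (2) and Lemma 2, $[\![f(\bar p)]\!](s)=s'$.

The While rules and the rule of consequence are sound as usual.

**Completeness.** Let $A$ be an expressive interpretation of a vocabulary $V$. By Lemmas 1 and 4, the graph of every program is definable in $A$. We derive all true triples by induction on the program.

For the While operators this is Cook's argument [8], with weakest preconditions as intermediate assertions and invariants. For total correctness of $\mathsf{while}\ b\ p$, put $u\prec v$ if $b(v)$ holds, the loop terminates from $v$, and $u=[\![p]\!](v)$. This relation is definable and well-founded.

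Now let $\{P\}\,f(\bar p)\,\{Q\}$ be true. Let $R_i$ define the graph of $h_i=[\![p_i]\!]$. Then $\mathrm{Fun}$ holds. The premises are true, and hence derivable by the induction hypothesis. Let $\bar X(s,s',\cdot)$ be the canonical expansion of $B_{s,s'}$ if Lemma 5 provides one, and empty otherwise.

We check that these relations are arithmetical in $A$. Consider a state given by $V$-terms in $s,s'$. By Lemma 1, whether $h_i$ is defined at that state is recursively enumerable in $\mathrm{tp}(s,s')$. If it is defined, the first true path condition supplies $V$-terms for the result.

Thus the Turing jump of $\mathrm{tp}(s,s')$ computes, for each closed $\rho$-term, a $V$-term in $s,s'$ with the same value. It likewise computes the diagram of $B_{s,s'}$. Both computations are uniform in $s,s'$. So membership of $B_{s,s'}$ in $H$, and the canonical relations on closed terms, are uniformly arithmetical in $\mathrm{tp}(s,s')$. Finally, $\mathrm{tp}(s,s',\bar y)$ records which $V$-terms in $s,s'$ have the values $\bar y$. Hence each relation $X(s,s',\bar y)$ is arithmetical, and it is definable by Lemma 4.

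It remains to verify the other side conditions. By Lemma 2, $F(\bar h)=[\![f(\bar p)]\!]$.

For partial correctness, $P(s)$ and $\neg Q(s')$ imply $F(\bar h)(s)\ne s'$. Then $B_{s,s'}\notin H$ by (2), so $\theta^*(s,s')$ holds.

For total correctness, $P(s)$ implies that $s'=F(\bar h)(s)$ is defined and satisfies $Q$. Then $B_{s,s'}\in H$, so $\theta^*(s,s')$ holds. Every relation $<_{s,s'}$ is a finite strict order or is empty, so both well-foundedness conditions hold. ∎

### A.8 Proofs of Corollaries 1 and 2 and Proposition 4

**Corollary 1.** Every program reaches only finitely many terms, over all interpretations and all sequences of input states. For the While operators this follows by induction from their rules. For $f(\bar p)$, let $S$ be the finite set of terms reachable from the $p_i$. Every term reachable from $f(\bar p)$ lies in $S$ or is a new operator applied to members of $S$.

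So a fixed program has $O(|A|^d)$ configurations over a finite interpretation $A$, and its halting problem is in P. Now apply Theorem 1. ∎

**Programming with counters.** Auxiliary operators can simulate any deterministic counter program with the following extra instructions: test a guard, perform an assignment, restart a copy of an argument $p$, and run that copy for one step, branching on whether it terminates.

Use one operator $q(p,y,n_1,\dots,n_r)$ for each location, where $y$ is the running copy. Represent the counter value $0$ by $\mathsf{skip}$, and the successor of a numeral $n$ by $\mathsf{skip};n$. A numeral terminates in one step exactly when it is zero. Otherwise its continuation is its predecessor. A rule can therefore test, keep, increment or decrement each counter.

To step the copy, a rule outputs the output of $y$ and, unless $y$ has terminated, replaces $y$ by its continuation. To restart the copy, it replaces $y$ by $p$. All other instructions keep $y$, and among them only assignments change the state.

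For a decidable set $K\subseteq\{0,1\}^*$, we define a language $L_K$ with one nullary construct $\kappa$. Its vocabulary has a unary function $\mathit{next}$ and unary relations $\mathit{bit}$ and $\mathit{last}$. Until $\mathit{last}(x_1)$ holds, $\kappa$ records $\mathit{bit}(x_1)$ in a counter and executes $x_1:=\mathit{next}(x_1)$. It then terminates if the recorded word lies in $K$, and diverges otherwise.

The language is compositional, since $\kappa$ has no arguments. On a finite interpretation, the reading phase ends within $|A|$ iterations or never. Hence halting over finite interpretations is decidable, uniformly in the program. Also, $\mathrm{Graph}(\kappa)$ is in NP if $K$ is, and in coNP if $K$ is. Conversely, $K$ reduces to $\mathrm{Halt}(\kappa)$ in polynomial time, by presenting a word as a labeled path.

**Corollary 2.** If $\mathrm{NP}=\mathrm{coNP}$, apply Theorem 1. Otherwise choose $K\in\mathrm{NP}\setminus\mathrm{coNP}$. By Theorem 1, $L_K$ has a syntax-directed logic of total correctness but none of partial correctness. The complement of $K$ gives the reverse. ∎

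**Proposition 4.** Choose a decidable $K\notin\mathrm{PSPACE}$, and suppose $L_K$ has a logic. Let $A$ be a finite $\tau$-structure. Call a partial function $h$ *admissible* if each of the finitely many rules preserves truth on $A$ when $\kappa$ denotes $h$. Here the metavariables range over all partial functions, and the annotations over all relations that satisfy the side conditions. Admissibility is decidable in polynomial space.

The function $[\![\kappa]\!]$ is admissible, by the argument for (a) in Section A.2. By induction on derivations, every triple derivable in an expansion of $A$ remains true when $\kappa$ is read as an admissible $h$. Add constants for all elements of $A$. Completeness then shows that every admissible $h$ satisfies all triples true of $\kappa$.

For partial correctness this means $h\subseteq[\![\kappa]\!]$, and for total correctness it means $[\![\kappa]\!]\subseteq h$. So $\kappa$ halts from $s$ exactly when some admissible function, respectively every admissible function, is defined at $s$. Thus $\mathrm{Halt}(\kappa)$ and $K$ are in PSPACE, a contradiction. ∎

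### A.9 Proof of Theorem 2

The program $\mathsf{grow}_C(p)$ runs $p,C[p],C[C[p]],\dots$ until $b$ holds after one of them. So the construct is compositional.

Its graph is in PSPACE. It suffices to store the current state, the table of the current argument, and a counter of polynomial length that detects divergence. If $\mathrm{NP}=\mathrm{PSPACE}$, then also $\mathrm{coNP}=\mathrm{PSPACE}$, and Theorem 1 gives both logics.

For the converse, fix a deterministic linear bounded automaton that accepts a PSPACE-complete set. We may assume that it accepts by returning to its left endmarker. Encode configurations as words over a finite alphabet $\Gamma$. The next content of a cell is then a function $\delta(\alpha,\beta,\gamma)$ of the contents of its left neighbor, itself and its right neighbor, taken cyclically. Acceptance means that cell $0$ eventually holds a fixed symbol $\mathit{acc}$.

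Use variables $i,v$, unary functions $\mathit{left}$ and $\mathit{right}$, and constants for $\Gamma$. Let $b$ be $v=\mathit{acc}$, and let $C[p]$ be

```
i := left(i);  p;  case v of α:
  i := right(i); p;  case v of β:
    i := right(i); p;  case v of γ:
      i := left(i);  v := δ(α,β,γ)
```

Each `case` abbreviates nested conditionals with one branch for each symbol of $\Gamma$. In each branch, $\delta(\alpha,\beta,\gamma)$ is a constant.

Let $p_0$ be $v:=\mathit{init}(i)$. Given an input of the automaton, take the interpretation whose elements are the tape cells and the symbols of $\Gamma$. Let $\mathit{left}$ and $\mathit{right}$ give the cyclic neighbors of a cell, and let $\mathit{init}$ give its initial content.

By induction on $k$, the program $C^k[p_0]$ maps $(i,v)$, for a cell $i$, to the pair of $i$ and its content at time $k$. Hence $\mathsf{grow}_C(p_0)$ halts from cell $0$ exactly when the input is accepted.

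So $\mathrm{Halt}(\mathsf{grow}_C(p_0))$ is PSPACE-hard. By Theorem 1, a syntax-directed logic places it in NP or in coNP. Either implies $\mathrm{NP}=\mathrm{PSPACE}$. ∎

### A.10 Proof of Theorem 3

We define a construct $\mathsf{match}(p)$ by a counter program, as in Section A.8. The vocabulary has a constant $\mathit{first}$, a unary function $\mathit{next}$ and a unary relation $\mathit{last}$.

The construct follows $\mathit{next}$ from $\mathit{first}$ until $\mathit{last}$ holds, and counts the elements $e_1,\dots,e_N$ that it visits. Then, for $t=1,2,\dots$, it runs $p$ for at most $t$ steps from each state $(e_i,e_j)$. The pairs $(i,j)$ for which $p$ terminates form a bipartite graph. If that graph has a perfect matching, the construct terminates in the state $s_0=(\mathit{first},\mathit{first})$.

Thus $\mathsf{match}(p)$ terminates exactly when $\mathit{last}$ is reached and the graph

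$$\{(i,j):(e_i,e_j)\in\operatorname{dom}[\![p]\!]\}$$

has a perfect matching. The construct is compositional, and $\mathrm{Graph}(\mathsf{match})$ is in P. By Theorem 1, the language has a syntax-directed logic.

Suppose it has one, for partial correctness, whose rules are Horn. Let $A$ be a path with $N$ elements. For a bipartite graph $M\subseteq A^2$, let $g_M$ be the identity function restricted to $M$. By Lemma 3, $M$ has a perfect matching if and only if no use on $(A,g_M)$ excludes $(s_0,s_0)$.

For each rule, introduce a propositional variable for every ground annotation atom over $A$. Also introduce an input bit $m_u$ for every $u\in A^2$, meaning $u\in M$. Evaluate all formulas without annotations in $A$. The uses that exclude $(s_0,s_0)$ are then exactly the solutions of the following Horn clauses:

- all ground instances of the side conditions;
- the clause $m_u\wedge\text{body}(u)\to\text{head}(u)$, for each premise, each state $u$ and all values of the logical variables;
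- the clauses $P(s_0)$ and $Q(s_0)\to\mathsf{false}$.

There are polynomially many clauses, and the input bits occur only positively and only in bodies. Forward chaining derives $\mathsf{false}$ within polynomially many rounds exactly when the clauses have no solution. Unrolling it gives a monotone circuit of polynomial size in the bits $m_u$.

The conjunction of these circuits over the finitely many rules decides whether $M$ has a perfect matching. This contradicts Razborov's theorem [22] that monotone circuits for perfect matching in bipartite graphs with $N$ vertices on each side have size $N^{\Omega(\log N)}$. ∎
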